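# When Can Hidden Units Supply a Hopfield Energy? A Spectral Obstruction for Sigmoid and Attention Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymmetric recurrent update is not a gradient step, but its equilibrium might still be read from the minimizer of an energy on a larger state space. We study this possibility for free energies, which consist of an arbitrary semialgebraic interaction minus positively weighted entropies. They include the graded Hopfield energy and the log-sum-exp energies of attention. We allow any fixed finite stack of such minimizations, with hidden states, nonlinear encoders and readouts, and unbounded weights. For a regular equilibrium whose exponential units are irredundant, we prove that no fixed stack approximates the answer arbitrarily well on a positive-measure set of inputs where the loop response has a nonreal eigenvalue. Two classifications follow for input laws with positive density. A contractive, fully connected logistic network without self-connections is approximable exactly when it satisfies detailed balance. A contractive looped attention head, reading at least three input tokens and having a query–key–value product of rank at least three, is approximable exactly when that product is symmetric. The proof extends Ax's method for exponential identities to limits of networks with diverging weights. It forces the size of an energy model to diverge as its error vanishes, but gives no rate.

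## 1 Introduction

Equilibrium models compute by settling to a fixed point (Bai et al., 2019). When that fixed point minimizes an energy, it can be studied with optimization tools or produced by physical relaxation. Known energies for sigmoid networks and attention rely on symmetric or tied weights (Hopfield, 1984; Ramsauer et al., 2021; Yang et al., 2022; Hoover et al., 2023). Trained recurrences usually have neither.

Anonymous (2027) argues that an energy should be judged by whether it preserves the computed answer. For ReLU networks, that paper shows that the update has an exact diagonal-metric potential precisely under detailed balance, and that the least rotational symmetrization can give an arbitrarily poor answer. Its proxies use the original units. The broader question is whether asymmetry obstructs an energy for the answer at all. A larger energy could keep its own weights symmetric while hidden units and a decoder produce the asymmetric computation.

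For feedforward networks this works in a limit. A symmetric network of fixed size approaches the feedforward answer as its feedback becomes weak and its weights spread over many scales (Xie & Seung, 2003; Scellier & Mishra, 2023). An obstruction must therefore survive both hidden units and diverging weights.

We find such an obstruction. Its smallest instance is

$$x_1=\sigma(x_2+b_1),\qquad x_2=\sigma(-x_1+b_2),\qquad \sigma(q)=\frac{e^q}{1+e^q}.\tag{1}$$

This recurrence is a contraction. Yet every fixed architecture made from free-energy minimizations and feedforward algebraic, exponential and logarithmic operations has a positive error floor on it, whatever its parameters. If the minus sign is removed, a two-unit Hopfield energy is exact.

The responsible quantity is the response of the preactivations to biases injected inside the loop. In an energy, the corresponding response is reciprocal and has real eigenvalues. A competing model is never asked to match these internal responses. We show that, by matching the answers arbitrarily well, it inherits them anyway.

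The paper makes three contributions:

- **An obstruction that survives hidden units and limits.** For a regular irredundant equilibrium, a nonreal response eigenvalue rules out arbitrarily accurate approximation by any fixed stack of free energies (Theorem 1).
- **A complete criterion for dense sigmoid networks.** For contractive logistic networks with zero diagonal in which every pair interacts, approximability is equivalent to vanishing infimal rotational defect (Corollary 2).
- **A complete criterion for a looped attention head.** Under contraction and rank conditions, hidden states cannot replace symmetry of the query–key–value product (Corollary 3).

## 2 Related Work

Most results on the existence of energies concern the update field in its own coordinates. Examples include untied autoencoders (Im et al., 2016), self-attention (Yang et al., 2022; Tomihari & Karakida, 2025), and ReLU recurrences (Anonymous, 2027). Vu et al. (2026) restrict the linear response of a reciprocal network in terms of its driven and measured coordinates. Such arguments test the symmetry of an observed Jacobian. That test is unavailable when the encoder and readout are arbitrary.

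Positive constructions use weak feedback for feedforward networks (Xie & Seung, 2003; Scellier & Mishra, 2023), Fenchel–Young penalties (Gu et al., 2020), or a doubled saddle functional (Scurria et al., 2026). The last two place the activation in the objective in ways that Hopfield energies do not. Section 4.2 locates this boundary.

That an analytic network's output reveals its interior is familiar from identifiability theory (Fefferman, 1994). Our main tool is the differential method of Ax (1971), in the form used by Kirby (2010). Rosenlicht (1969) used related ideas to exclude explicit solutions of transcendental equations. These results concern exact identities. To reach limits we use logarithmic-exponential series, which van den Dries et al. (1997; 2001) developed and applied to nondefinability. Our extension of derivations to series iterates a standard formula (see Kaplan & Pynn-Coates, 2023, Section 1). We also use the boundedness of weighted projections (Stewart, 1989; Todd, 1990). The new ingredients are the spectral invariant and its persistence in limits.

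## 3 Energy Stacks and Loop Responses

We first specify the competing models and then the quantity that obstructs them.

### 3.1 Energies that may replace the recurrence

A set or function is *semialgebraic* if it is described by finitely many polynomial equations and inequalities. Polynomials, ReLU, maxima and layer normalization are examples.

An **energy layer** has an input $u$ and a state $s$, with $(u,s)$ restricted to a semialgebraic set. Its energy is

$$F_u(s)=U(u,s)+\sum_{j=1}^N T_j(u)\,(z_j\log z_j-z_j),\qquad z_j=z_j(u,s)\ge0,\quad T_j(u)>0,\tag{2}$$

where $U,z_j,T_j$ are semialgebraic and $0\log0=0$. We assume neither convexity nor continuity. Put $p_j=\log z_j$, with $p_j=0$ when $z_j=0$. The layer also has a semialgebraic readout $\rho(u,s,p)$.

An **output** is the readout at a local minimizer $s$ such that all nearby feasible states of the same energy have the same readout. Every strict local minimizer qualifies. The condition prevents a flat energy from counting as a computation of every answer.

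An **energy stack** is a finite sequence of layers. Each receives a parameter vector $\eta$, the external input $b$, and an output of each earlier layer. The last layer supplies the stack's output. The parameters are unbounded.

Graded Hopfield energies have the form (2), including those with higher-order polynomial interactions. The identities

$$-e^a=\min_{z\ge0}(z\log z-z-az),\qquad -\log\sum_i e^{a_i}=\min_{\pi\in\text{simplex}}\sum_i\pi_i(\log\pi_i-a_i)$$

bring in the attention energies of Ramsauer et al. (2021), Yang et al. (2022) and Hoover et al. (2023). A single layer can also evaluate any semialgebraic map, exponential or logarithm. Stacks therefore include feedforward networks built from ReLU, sigmoid, softmax, SiLU and normalization, placed before, between or after the minimizations.

For a target answer $x^\star(b)$, let $\operatorname{err}_\eta(b)$ be its distance from the set of outputs, taken to be infinite if there are none. Thus the stack is credited with its most favorable minimizer. Given an input law $\nu$, call $x^\star$ **approximable** if some fixed stack satisfies

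$$\inf_\eta\ \mathbb E_\nu\min\{\operatorname{err}_\eta(b)^2,1\}=0.$$

### 3.2 The response of the original loop

Write the original equilibrium as

$$h=\Phi(h,e^q,b).\tag{3}$$

Here $q\in\mathbb R^r$ consists of some coordinates of $h$, called preactivations, and the exponential acts coordinatewise. The answer $x^\star$ also consists of coordinates of $h$.

A **regular branch** is an analytic solution $h(b)$ on a connected open input set $\Omega$, subject to two conditions. The map $\Phi$ is semialgebraic and analytic near the branch, and $h-\Phi(h,e^q,b)$ has invertible Jacobian in $h$ along it. The loop may contain ReLU units on regions where their activation pattern is fixed.

Probe the loop by replacing $e^q$ with $e^{q+v}$, and define

$$R(b)=\frac{\partial q}{\partial v}\Big|_{v=0},\qquad O(b)=\frac{\partial x^\star}{\partial v}\Big|_{v=0}.$$

We call $R$ the **loop response**. Let $\Omega_{\rm rot}$ be the open set where it has a nonreal eigenvalue.

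The branch is **irredundant** if, for every nonzero $a\in\mathbb Q^r$, the function $a^\top q(b)$ is nonconstant and $O(b)a$ is not identically zero. These conditions exclude duplicated exponentials and exponentials that never affect the answer.

## 4 When Rotation Rules Out Every Stack

### 4.1 The obstruction

**Theorem 1 (Spectral obstruction).** *Consider an irredundant regular branch of (3), and a law $\nu$ on $\Omega$ with a density.*

*(a) Every energy stack satisfies*

$$\lim_{\varepsilon\downarrow0}\ \sup_\eta\ \nu\{b\in\Omega_{\rm rot}:\operatorname{err}_\eta(b)<\varepsilon\}=0.\tag{4}$$

*In particular, $x^\star$ is not approximable if $\nu(\Omega_{\rm rot})>0$.*

*(b) For a stack with one layer and fixed parameters, $R(b)$ is diagonalizable over $\mathbb R$ at almost every input where $x^\star(b)$ is an output.*

Polynomial coefficients can be included in $\eta$. Finitely many stacks therefore cover all models with a given bound on the numbers of layers, variables and entropy terms, and on the number and degrees of their defining polynomials. When $\nu(\Omega_{\rm rot})>0$, part (a) gives a positive error floor for each such size bound.

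The proof has three steps. First, stationarity of (2) makes the hidden response self-adjoint with positive diagonal weights. Second, we transfer the probe $v$ to the competing model. Ordinary differentiation cannot do this, because the models are compared only at $v=0$. We construct formal derivatives that fix the input and parameters, probe the exponentials, and keep an infinitesimal error infinitesimal. Third, we compress the hidden response to the original preactivations. The weights may have arbitrary ratios, but the projections involved stay bounded. Hence $R$ is infinitesimally close to a matrix with real spectrum. Appendices A.1–A.5 give the details.

### 4.2 The scope of the obstruction

The form of (2) cannot be relaxed to allow terms $+e^a$. With those terms, every regular branch is an isolated zero of the nonnegative Fenchel–Young objective

$$\|h-\Phi(h,z,b)\|_2^2+\sum_i\big(z_i\log z_i-z_i-z_iq_i+e^{q_i}\big).$$

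Hopfield and attention energies contain $-e^a$ or $-\log\sum e^{a_i}$, and the theorem shows that this sign matters. A network with no exponential units, such as a pure ReLU network, faces no obstruction here, since its squared residual is already semialgebraic.

The theorem also gives no rate. Unrolling a contraction reaches error $\varepsilon$ on bounded inputs with $O(\log(1/\varepsilon))$ feedforward steps, so the required size can grow slowly.

## 5 Why Symmetry Cannot Be Replaced

For two standard architectures, the spectral condition reduces to a condition on the weights and is also sufficient.

### 5.1 Sigmoid networks

Consider $x=\sigma(Wx+b)$ with $\|W\|_2<4$, which makes the update contractive. For positive diagonal $D$, let $K_D$ be the skew part of $D^{1/2}WD^{-1/2}$. Its squared Frobenius norm is the rotational defect of Anonymous (2027).

**Corollary 2 (Rotational defect decides approximability).** *Suppose $\|W\|_2<4$, $w_{ii}=0$, and $|w_{ij}|+|w_{ji}|>0$ for all $i\ne j$. Let $\nu$ have a positive density on $\mathbb R^n$. The following are equivalent:*

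1. *The equilibrium is approximable.*
2. *Some stack has the equilibrium as its only output at every input.*
3. *$\inf_D\|K_D\|_F=0$.*

*If all off-diagonal weights are nonzero, these hold exactly when $DW=W^\top D$ for some positive diagonal $D$. In that case one layer with $n$ state variables suffices.*

With $\Lambda=\operatorname{diag}(\sigma'(Wx^\star+b))$, the response is $R=(I-W\Lambda)^{-1}W\Lambda$. Inputs can concentrate the gain on any three units, and an unbalanced triangle then produces a nonreal eigenvalue. Appendix A.6 proves the corollary.

For the pair (1), $W\Lambda$ has eigenvalues $\pm i\sqrt{\Lambda_{11}\Lambda_{22}}$, so every input lies in $\Omega_{\rm rot}$. For a nonzero strictly triangular $W$, the response is nonzero and nilpotent. By Theorem 1(b), no single energy computes that feedforward network exactly on a set of positive measure.

### 5.2 Looped attention

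Let a state $x\in\mathbb R^n$ attend repeatedly to context tokens $c_0,\dots,c_m\in\mathbb R^n$:

$$x=y+V\sum_{i=0}^m\pi_i c_i,\qquad \pi_i=\frac{\exp(c_i^\top Ax)}{\sum_j\exp(c_j^\top Ax)}.\tag{5}$$

Here $A$ is the query–key matrix and $V$ is the value–output matrix. The input is $b=(y,c_0,\dots,c_m)$. Let $\Omega$ allow every $y$ and all tokens with $\|c_i\|_2<\varrho$, where $\varrho^2\|A\|_2\|V\|_2<1$. The update is then contractive.

**Corollary 3 (Weight tying is necessary).** *Suppose $m\ge2$, $\operatorname{rank}(AV)\ge3$, and $\nu$ has a positive density on $\Omega$. The equilibrium of (5) is approximable if and only if $AV$ is symmetric. In that case one energy layer computes it exactly.*

The relevant eigenvalues are those of $AV\Sigma$, where $\Sigma$ is the covariance of the attended tokens. If $AV$ is asymmetric, a suitable context exposes its rotation. Appendix A.7 constructs that context.

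## 6 Conclusion

Hidden units do not remove the obstruction that rotation creates in sigmoid and attention equilibria. For regular irredundant networks, the answers determine enough of the internal response to exclude every fixed stack of free energies, even in limits of diverging weights. For the two architectures in Section 5, the familiar symmetry conditions are therefore conditions on the computed function itself. A quantitative size bound remains open, as does a classification for sparse sigmoid networks or those with self-connections.

## A Proofs of the Obstruction and the Classifications

Lemma 4 derives reciprocity from minimization. Lemma 5 constructs the formal probes, and Lemma 6 compresses the hidden response. Appendix A.5 combines them.

### A.1 Definability and generic points

*Definable* means definable with parameters in $\mathbb R_{\rm an,exp}$, the real field with exponentiation and all analytic functions restricted to compact boxes. Its theory is model complete and o-minimal (van den Dries et al., 1994).

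We use the following standard consequences (van den Dries, 1998). Definable choice holds. Definable functions are $C^1$ outside a definable set with empty interior, and such sets have measure zero. Members of a definable family have uniformly finitely many connected components. The theorems of differential calculus hold for definable functions in every elementary extension.

The outputs of a stack are definable in $(\eta,b)$. A regular branch and its response matrices are definable on each compact box in $\Omega$.

Let $L\subset M$ be real closed fields, and let a tuple $t$ in $M$ be algebraically independent over $L$. We call $t$ *generic* and use two facts.

- **(G1)** An $L$-semialgebraic condition that holds at $t$ holds near $t$. Indeed, no nonzero polynomial over $L$ vanishes at $t$.
- **(G2)** Every element of $M$ algebraic over $L(t)$ equals $f(t)$ for an $L$-semialgebraic function $f$ that is smooth near $t$. A derivation $\xi$ vanishing on $L$ satisfies $\xi f(t)=\nabla f(t)\cdot\xi t$. Both statements follow from the minimal polynomial by implicit differentiation.

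Parametrizing an arbitrary point by a transcendence basis shows that such a derivation obeys the chain rule for every $C^1$ semialgebraic function over $L$.

### A.2 Reciprocity of energy layers

Let $M$ be an elementary extension of $\mathbb R_{\rm an,exp}$, and let $o$ be an output of a layer, computed in $M$. Let $E\subset M$ be a real closed subfield containing $\mathbb R$ and the coordinates of $u,s,z,p,o$. Omit indices with $z_j=0$. For a derivation $\xi$ of $E$, write

$$dp_j(\xi)=\xi p_j,\qquad \omega_j(\xi)=\frac{\xi z_j}{z_j}-\xi p_j.$$

Thus $\omega_j$ measures the failure of $\xi$ to respect the relation $z_j=e^{p_j}$.

**Lemma 4 (One layer).** *On derivations vanishing on $\mathbb R(u)$:*

1. *The alternating form $\sum_jT_jz_j\,dp_j\wedge\omega_j$ is zero.*
2. *If $\omega_j(\xi)=0$ for all $j$, then $\xi o=0$.*

*Proof.* Let $L$ be the real closure of $\mathbb R(u)$ in $E$. It contains each $T_j$, and the derivations vanish on it. Choose a transcendence basis $t$ of $L(s)$ over $L$, and extend it to a basis $(t,t')$ of $L(s,p)$.

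By (G2), the values $s,z,U$ extend to smooth semialgebraic functions $\tilde s,\tilde z,\tilde U$ near $t$. Likewise, $p,o$ extend to functions $\tilde p,\tilde o$ near $(t,t')$. By (G1), the state $\tilde s$ remains feasible, the omitted $z_j$ remain zero, and

$$\tilde z=z(u,\tilde s),\qquad \tilde U=U(u,\tilde s),\qquad \tilde o=\rho(u,\tilde s,\tilde p).$$

The smooth function $F_u\circ\tilde s$ has a local minimum at $t$. Hence the semialgebraic one-form

$$\alpha=d\tilde U+\sum_jT_j\tilde p_j\,d\tilde z_j$$

vanishes at $(t,t')$. By (G1), it vanishes nearby. Exterior differentiation gives $\sum_jT_j\,d\tilde p_j\wedge d\tilde z_j=0$. Evaluate this identity on the vectors $\xi(t,t')$ and $\xi'(t,t')$. Since $dp_j\wedge dz_j=z_j\,dp_j\wedge\omega_j$, the first claim follows from (G2).

For the second claim, put $g_j=\log\tilde z_j-\tilde p_j$. The differential of $g$ is semialgebraic, so it has constant rank near $(t,t')$ by (G1). The zero set of $g$ is therefore a manifold near that point, with tangent space $\bigcap_j\ker dg_j$.

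On this manifold, $d(F_u\circ\tilde s)=\alpha=0$, so the energy is locally constant. Also $\tilde p=\log\tilde z$ there, so $\tilde o$ is the true readout of $\tilde s$. The definition of an output makes $\tilde o$ locally constant on the manifold. If every $\omega_j(\xi)$ vanishes, then $\xi(t,t')$ is tangent to it, and $\xi o=0$. □

### A.3 Formal probes that preserve small errors

We need a field containing both a generic input and parameters that achieve an infinitesimal error.

**The generic input.** Fix an open box $B$ with closure in $\Omega$. Choose an ultrafilter of definable subsets of $B$ that contains every set whose complement has empty interior. Let $k$ be the field of definable functions on $B$, identified when they agree on a member of the ultrafilter. Definable choice makes $k$ an elementary extension of $\mathbb R_{\rm an,exp}$. The coordinate functions give a tuple $b$ in $k$.

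Partial differentiation defines derivations $\partial_i$ of $k$, with $\partial_ib_j=\delta_{ij}$ and $\partial_ie^a=e^a\partial_ia$. Their common kernel is $\mathbb R$, because a definable open set has finitely many components.

**The series field.** We recall the construction of van den Dries et al. (2001, Sections 1–2). Write $L((G))$ for the Hahn series with coefficients in $L$ and monomials in the ordered group $G$. With a variable $\ell$ larger than every element of $k$, set

$$E_{-1}=k,\qquad E_0=k((\ell^k)),\qquad E_{j+1}=E_j((e^{\mathcal A_j})),\qquad E=\bigcup_jE_j.$$

Here $E_j=\mathcal A_j\oplus E_{j-1}\oplus\mathfrak m_j$ splits a series into monomials above one, its constant coefficient, and monomials below one. The group $e^{\mathcal A_j}$ is a multiplicative copy of $\mathcal A_j$. The exponential sends $a\in\mathcal A_j$ to the monomial $e^a$, extends that of $k$, and is given by its Taylor series on each $\mathfrak m_j$.

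The field $E$ is real closed, and

$$E=\Big(\bigoplus_j\mathcal A_j\Big)\oplus k\oplus\mathfrak m,\qquad \mathfrak m=\bigoplus_j\mathfrak m_j.$$

The set $\mathfrak m$ consists of the elements smaller in absolute value than every positive element of $k$. Let $C\subset E$ be the same construction with real coefficients. Projection onto the summand $k$ sends $C$ to $\mathbb R$. Hence

$$\mathcal N:=C+\mathfrak m\quad\text{satisfies}\quad \mathcal N\cap k=\mathbb R.\tag{6}$$

Adjoining the iterated logarithms of $\ell$ gives the field $M_k$ of logarithmic-exponential series. It is an increasing union of copies of $E$, and its subfield $M_{\mathbb R}$ is the union of the corresponding copies of $C$.

Both fields are models of the theory of $\mathbb R_{\rm an,exp}$. This follows from Berarducci et al. (2018, Proposition 2.12). That result applies to a truncation-closed Hahn subfield over a model $k$ which contains $k$ and the monomials and is closed under power series. It requires a surjective logarithm that extends the one on $k$, has the usual Taylor series, maps the monomials onto the purely infinite series, and satisfies $\log y<y^{1/n}$ for $y>k$. Logarithmic-exponential series have these properties. By model completeness, $k\subset M_k$ and $M_{\mathbb R}\subset M_k$ are elementary inclusions.

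**Lemma 5 (Formal probes).** *For every $\mathbb Q$-linear map $\theta:E\to\mathbb Q$ vanishing on $\mathcal N$, there is a derivation $\xi$ of $E$ with*

$$\xi C=0,\qquad \xi b=0,\qquad \xi k\subset k,\qquad \xi\mathfrak m\subset\mathfrak m,\qquad \xi e^a=e^a\big(\xi a+\theta(a)\big)\quad(a\in E).$$

*Proof.* We first construct $\xi$ on $k$, following Ax (1971). In the space of Kähler differentials of $k$ over $\mathbb R$, put $\omega(a)=e^{-a}de^a-da$. This expression is $\mathbb Q$-linear in $a$ and vanishes on $\mathbb R$.

We claim that elements $a_1,\dots,a_n$ that are $\mathbb Q$-independent modulo $\mathbb R$ give $k$-independent forms $\omega(a_i)$. The Lie derivative

$$f\,dg\longmapsto(\partial_if)\,dg+f\,d(\partial_ig)$$

annihilates every $\omega(a)$. Apply it to a shortest linear relation with one coefficient equal to one. Minimality shows that every $\partial_i$ annihilates all the coefficients, so they are real. Expanding them in a basis over $\mathbb Q$ gives

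$$\sum_l\lambda_l\,\omega(a_l')=0,$$

where the real numbers $\lambda_l$ are $\mathbb Q$-independent and the $a_l'$ are nontrivial rational combinations of the $a_i$.

In characteristic zero, a relation $\sum_l\lambda_l\,du_l/u_l=dw$ with $\mathbb Q$-independent coefficients in the ground field forces each $u_l$ to be algebraic over that field (Rosenlicht, 1976, Proposition 4). Thus each $e^{a_l'}$ is algebraic over $\mathbb R$. It is real because $k$ is ordered, so $a_l'$ is real. This contradiction proves the claim.

The forms $db_i$ are independent modulo the $\omega(a)$, as evaluation on the $\partial_i$ shows. There is therefore a $k$-linear functional sending each $db_i$ to zero and each $\omega(a)$ to $\theta(a)$. This functional is the required derivation of $k$.

Extend it coefficientwise to $E_0$. Given $\xi$ on $E_j$, define it on $E_{j+1}$ by

$$\xi\sum_{a\in\mathcal A_j}f_ae^a=\sum_{a\in\mathcal A_j}\Big(\xi f_a+f_a\big(\xi a+\theta(a)\big)\Big)e^a.$$

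The map $a\mapsto\xi a+\theta(a)$ is additive, so this is a derivation extending the previous one. It does not enlarge supports. Consequently it commutes with summable families and preserves $\mathfrak m_{j+1}$. Since $\theta C=0$, induction gives $\xi C=0$.

The exponential identity holds on $k$ and on each $\mathcal A_j$ by construction. On $\mathfrak m_j$, termwise differentiation gives $\xi e^a=e^a\xi a$, and $\theta$ vanishes there. The set on which the identity holds is closed under addition, so it is all of $E$. □

### A.4 Compression with arbitrary positive weights

Write $\equiv$ for entrywise congruence modulo $\mathfrak m$. Multiplying by an element bounded by a member of $k$ preserves this congruence.

**Lemma 6 (Compression).** *Let $D$ be a positive diagonal matrix over $E$, and let $H=\binom{H_1}{H_0}$ be a real matrix of full row rank, where $H_1$ has $r$ rows. Let $Z:\ker H_0\to E^N$ be $E$-linear, with $v^\top DZv'$ symmetric in $v,v'$. Suppose $R\in k^{r\times r}$ and*

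$$H_1Zv\equiv RH_1v,\qquad H_0Zv\equiv0$$

*for each vector $v$ in a real basis of $\ker H_0$. Then there are matrices $G\succ0$ and $R'\equiv R$ over $E$ such that $GR'$ is symmetric.*

*Proof.* For a real matrix $J$ of full row rank, put $J^+=D^{-1}J^\top(JD^{-1}J^\top)^{-1}$. Cramer's rule and the Cauchy–Binet formula express $J^+$ as a convex combination of the zero-padded inverses of the nonsingular maximal submatrices $J_I$. The weights are proportional to $\det(J_I)^2\prod_{j\in I}D_{jj}^{-1}$ (Ben-Tal & Teboulle, 1990). Thus the entries of $J^+$ have a real bound independent of $D$.

Let $X$ consist of the first $r$ columns of $H^+$, and put $Y=H_1H_0^+$. Both matrices are bounded, with $H_1X=I$ and $H_0X=0$. Let $G\succ0$ be the leading $r\times r$ block of $(HD^{-1}H^\top)^{-1}$.

For some $G'$ we have $DX=H_1^\top G+H_0^\top G'$. The equation $H_0X=0$ gives $G'=-Y^\top G$. Therefore

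$$X^\top DZX=GR',\qquad R':=(H_1-YH_0)ZX.$$

The left side is symmetric. The columns of $X$ are bounded combinations of the given real basis, so $R'\equiv RH_1X=R$. If $H_0$ has no rows, the terms containing it are omitted. □

### A.5 The spectral obstruction

*Proof of Theorem 1(a).* Suppose (4) fails.

**Step 1: Approximation on a fixed box.** Finitely many boxes with closure in $\Omega_{\rm rot}$ cover all but an arbitrarily small part of its $\nu$-mass. By absolute continuity, one such box contains sets

$$S_{\eta,\varepsilon}=\{b:\operatorname{err}_\eta(b)<\varepsilon\}$$

whose volumes are bounded below along a sequence $\varepsilon\to0$.

Starting with $S^0=S_{\eta,\varepsilon}$, define $S^i=\{b:b+[0,\lambda]\mathbf e_i\subset S^{i-1}\}$ for each input coordinate. These sets form definable families in $(\eta,\varepsilon,\lambda)$. Every coordinate line therefore meets them in uniformly finitely many intervals and points, and each step removes volume $O(\lambda)$.

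For a fixed small $\lambda$, the last set is nonempty, so $S_{\eta,\varepsilon}$ contains a cube of side $\lambda$. A subsequence of these cubes converges. We obtain an open box $B$, with closure in $\Omega_{\rm rot}$, such that

$$\forall\varepsilon>0\ \ \exists\eta\ \ \forall b\in B:\quad \operatorname{err}_\eta(b)<\varepsilon.\tag{7}$$

**Step 2: An infinitesimal error.** Construct the fields of Appendix A.3 from $B$. Apply (7) in $M_{\mathbb R}$ with $\varepsilon=1/\ell$, obtaining parameters $\eta$ in $M_{\mathbb R}$. Transfer to $M_k$ and evaluate at the generic input $b$.

The parameters, states, activities $z_j$, logarithms $p_j$ and outputs form a finite list. They lie in one copy of $E$, with $\eta$ in the corresponding $C$. The target quantities $q,x^\star,R,O$ have entries in $k$, and the final output satisfies

$$o\equiv x^\star.\tag{8}$$

Let $p\in E^N$ list the logarithms of the nonzero activities from all layers.

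**Step 3: Reciprocity of the stack.** Consider all derivations of $E$ vanishing on $\mathbb R(\eta,b)$. Let $l(j)$ denote the layer containing index $j$. By Lemma 4(2) and induction, a derivation annihilated by every $\omega_j$ with $l(j)\le l$ vanishes on the first $l$ outputs. In particular,

$$\omega_j(\xi)=0\ \text{ for all }j\quad\Longrightarrow\quad\xi o=0.\tag{9}$$

By Lemma 4(1), the alternating form of layer $l$ vanishes on the common kernel of the earlier $\omega_j$. Linear algebra then gives linear forms $\gamma_{lj}$ with

$$\sum_{l(j)=l}T_jz_j\,dp_j\wedge\omega_j=\sum_{l(j)<l}\gamma_{lj}\wedge\omega_j.$$

Multiply by $\delta^l$, for any positive $\delta\in E$, and sum over the layers. This yields

$$\sum_jD_{jj}\,(dp_j+\beta_j)\wedge\omega_j=0,\qquad D_{jj}=\delta^{l(j)}T_jz_j>0,\tag{10}$$

where

$$\beta_j=-\frac1{T_jz_j}\sum_{l>l(j)}\delta^{\,l-l(j)}\gamma_{lj}.$$

Given finitely many derivations, we can choose $\delta$ so small that every $\beta_j$ takes values in $\mathfrak m$ on them.

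**Step 4: The stack contains the original preactivations.** Let $\theta$ and $\xi$ be as in Lemma 5. Then $\omega_j(\xi)=\theta(p_j)$. Applying $\xi$ to (3) gives the same nonsingular linear system as differentiating the probed equilibrium in the direction $\theta(q)$. Hence

$$\xi q=R\,\theta(q),\qquad \xi x^\star=O\,\theta(q).\tag{11}$$

Suppose some $q_i$ lies outside $\operatorname{span}_{\mathbb Q}(p)+\mathcal N$. Choose $\theta$ vanishing on that space, with $\theta(q_i)=1$. Equation (9) gives $\xi o=0$. By (8) and Lemma 5,

$$\xi x^\star\in\mathfrak m\cap k=\{0\}$$

coordinatewise. Thus $O\,\theta(q)=0$ on a nonempty open set of real inputs, and on all of $\Omega$ by analyticity. Since $\theta(q)$ is a nonzero rational vector, this contradicts irredundancy.

There is therefore a rational matrix $H_1$ with $H_1p-q\in\mathcal N^r$. Let the rows of $H_0$ form a basis of $\{a\in\mathbb Q^N:a^\top p\in\mathcal N\}$. Irredundancy, analyticity and (6) show that the $q_i$ are $\mathbb Q$-independent modulo $\mathcal N$. Consequently $\binom{H_1}{H_0}$ has full row rank.

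**Step 5: The spectrum is real.** Fix a rational basis $v_\alpha$ of $\ker H_0$. By the definition of $H_0$, there are $\mathbb Q$-linear maps $\theta_\alpha$ vanishing on $\mathcal N$ with $\theta_\alpha(p)=v_\alpha$. They satisfy $\theta_\alpha(q)=H_1v_\alpha$. Take the corresponding derivations $\xi_\alpha$ from Lemma 5, and choose $\delta$ in Step 3 for this finite family.

Define an $E$-linear map on $\ker H_0$ by

$$(Zv_\alpha)_j=\xi_\alpha p_j+\beta_j(\xi_\alpha).$$

Equation (10) says that $v^\top DZv'$ is symmetric. Since $\xi_\alpha\mathcal N\subset\mathfrak m$, equation (11) gives

$$H_1Zv_\alpha\equiv\xi_\alpha q=RH_1v_\alpha,\qquad H_0Zv_\alpha\equiv0.$$

Lemma 6 supplies $R'\equiv R$ that is self-adjoint for a positive definite form over the real closed field $E$. All eigenvalues of $R'$ lie in $E$. They are bounded by elements of $k$, because its entries are. Reducing the factored characteristic polynomial modulo $\mathfrak m$ shows that the characteristic polynomial of $R$ splits over $k$.

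However, $R(b)$ has a nonreal eigenvalue at every real $b\in B$. This first-order property transfers to the generic input, which is a contradiction. Thus (4) holds. If $\nu(\Omega_{\rm rot})>0$, then for some $\varepsilon>0$ every parameter choice has error at least $\varepsilon$ on at least half of that mass. The positive error floor follows. □

*Proof of Theorem 1(b).* The inputs where the answer is an output but $R$ is not real diagonalizable form a locally definable set. If it has positive measure, it contains a box $B$. Construct $k$ from this box and repeat Steps 2–5 with $M=E=k$, $C=\mathbb R$ and $\mathfrak m=0$. Only the first part of Lemma 5 is needed.

There is one layer, so $\beta_j=0$ and we may take $\delta=1$. Every congruence is now an equality. Lemma 6 makes $GR$ symmetric with $G\succ0$, so $R$ is diagonalizable over $k$. This contradicts the choice of $B$. □

### A.6 The sigmoid classification

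*Proof of Corollary 2.* Take $q=Wx+b$ and $h=(q,x)$. The probed equation is $q=W\sigma(q+v)+b$, which gives

$$R=(I-W\Lambda)^{-1}W\Lambda,\qquad O=\Lambda(I-W\Lambda)^{-1}.$$

The branch is regular. Every $q$ occurs, at the input $b=q-W\sigma(q)$, and $O$ is invertible. Hence the branch is irredundant. These observations also apply to any strictly triangular $W$.

We show that each of statements 1 and 3 implies

$$W\Lambda\ \text{ has real spectrum for every nonnegative diagonal }\Lambda.\tag{12}$$

Under statement 1, Theorem 1 and positivity of the density make the open set $\Omega_{\rm rot}$ empty. Every diagonal matrix with entries in $(0,1/4]$ occurs as $\Lambda$. Scaling and continuity give (12).

Under statement 3, take $\Lambda$ positive. Then $W\Lambda$ is similar to a matrix with skew part $\Lambda^{1/2}K_D\Lambda^{1/2}$. The norm of this part bounds the imaginary parts of the eigenvalues and can be made arbitrarily small. Continuity again gives (12).

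Assume (12). Supporting $\Lambda$ on two coordinates gives $g_{ij}:=w_{ij}w_{ji}\ge0$. For three coordinates, labeled $1,2,3$, put

$$c_+=w_{12}w_{23}w_{31},\qquad c_-=w_{21}w_{32}w_{13}.$$

The characteristic polynomial of their block is $t^3-Pt-Q$, where

$$P=\sum_{i<j}\lambda_i\lambda_jg_{ij},\qquad Q=\lambda_1\lambda_2\lambda_3(c_++c_-).$$

Real roots require $27Q^2\le4P^3$. For $\delta>0$, choose positive gains with $\lambda_i\lambda_j=(g_{ij}+\delta)^{-1}$. Then $P\le3$, so

$$(c_++c_-)^2\le4\prod_{i<j}(g_{ij}+\delta).$$

As $\delta\downarrow0$, the right side tends to $4c_+c_-$. Thus $c_+=c_-$ on every triangle.

Write $i\succeq j$ if $i=j$ or $w_{ij}\ne0$. This relation is total by hypothesis. It is also transitive. Otherwise there would be distinct indices with $w_{ij}w_{jl}\ne0$ and $w_{il}=0$. Totality would give $w_{li}\ne0$, and their triangle would be unbalanced.

Ordering the equivalence classes makes $W$ block triangular. Within a block, all off-diagonal weights are nonzero and opposite weights have equal signs. Choose a root $1$ in the block, and set $d_1=1$ and $d_j=w_{1j}/w_{j1}$. Triangle balance gives $d_iw_{ij}=d_jw_{ji}$ throughout that block.

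Multiplying these block metrics by successively separated scalars makes every off-diagonal block of $D^{1/2}WD^{-1/2}$ tend to zero. This proves statement 3.

For statement 2, use one layer per block. With $W,D$ restricted to the block, and $f$ its bias plus the input from earlier blocks, minimize Hopfield's energy

$$\sum_id_i\big[x_i\log x_i+(1-x_i)\log(1-x_i)\big]-\tfrac12x^\top DWx-x^\top Df$$

on the closed unit cube. A minimizer exists. Every local minimizer is interior and satisfies $x=\sigma(Wx+f)$, so contraction makes it unique. This proves statement 2, which implies statement 1.

If all off-diagonal weights are nonzero, there is only one block, so $DW=W^\top D$. Conversely, this identity gives $K_D=0$. □

### A.7 The attention classification

*Proof of Corollary 3.* Let $\Delta$ have columns $c_i-c_0$, for $1\le i\le m$, and take $q=\Delta^\top Ax$. Let $P\succ0$ be the Jacobian of $(\pi_1,\dots,\pi_m)$ with respect to $q$. Then $\Sigma=\Delta P\Delta^\top$ is the token covariance under $\pi$, and $\|\Sigma\|_2<\varrho^2$. This proves contraction and regularity. The responses are

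$$R=(I-L)^{-1}L,\qquad L=\Delta^\top AV\Delta P,\qquad O=(I-V\Sigma A)^{-1}V\Delta P.$$

For any fixed tokens, a suitable $y$ produces any prescribed equilibrium $x$. Given $a\ne0$, choose $\Delta$ with $A^\top\Delta a\ne0$. Varying $x$ then changes $a^\top q$. At $x=0$, the matrix $P$ does not depend on the tokens, so we can also choose $\Delta$ with $V\Delta Pa\ne0$. The branch is therefore irredundant.

Suppose $AV=S+K$, with $S$ symmetric and $K\ne0$ skew. We claim that some plane has semidefinite restriction of $S$ and nonzero restriction of $K$.

If $S$ is definite on a plane, it is definite on an open set of planes, and $K$ cannot vanish on all of them. Otherwise $\operatorname{rank}S\le2$. Since $\operatorname{rank}(AV)\ge3$, some $w\in\ker S$ has $Kw\ne0$. The plane spanned by $w$ and $Kw$ then has the required properties.

In orthonormal coordinates on this plane, write the compression of $AV$ as

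$$J=S_2+\kappa\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \kappa\ne0.$$

Let $|S_2|$ be whichever of $\pm S_2$ is positive semidefinite, and put $\Sigma_2=(|S_2|+\delta I)^{-1}$. For small $\delta>0$,

$$|\operatorname{tr}(J\Sigma_2)|\le2,\qquad \det(J\Sigma_2)=\frac{\det S_2+\kappa^2}{\det(|S_2|+\delta I)}>1.$$

Hence $J\Sigma_2$ has nonreal eigenvalues.

There are at least three tokens. We can place them in this plane, within the allowed radius, so that their uniform covariance is a positive multiple of $\Sigma_2$. Choose $y$ to make $x=0$, which makes attention uniform. The nonzero eigenvalues of $L$ are those of $AV\Sigma$, so this input lies in $\Omega_{\rm rot}$. That set is open and has positive $\nu$-measure. Theorem 1 rules out approximation.

Conversely, suppose $AV$ is symmetric. With $\bar c=\sum_i\pi_ic_i$, minimize

$$\sum_i\pi_i\log\pi_i-\bar c^\top Ay-\tfrac12\bar c^\top AV\bar c$$

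over the simplex, and read out $x=y+V\bar c$. A minimizer exists. Every local minimizer is in the relative interior, where stationarity gives $\pi_i\propto\exp(c_i^\top Ax)$. Contraction makes this solution unique, so the layer's only output is the equilibrium of (5). □
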